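\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\tcbset{stm/.style={colback=white!95!gray,colframe=black,boxrule=0.5pt,sharp corners,enhanced,breakable}}
\tcolorboxenvironment{theorem}{stm}
\tcolorboxenvironment{prop}{stm}
\tcolorboxenvironment{lemma}{stm}
\tcolorboxenvironment{cor}{stm}
\tcolorboxenvironment{setting}{stm}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
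\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fe}{\mathfrak e}
\newcommand{\fs}{\mathfrak s}
\newcommand{\loss}{\mathfrak l}
\newcommand{\bw}{\mathbf w}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Blow-up of the Adam optimizer\\ in the training of deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many error analyses for the \emph{Adam} optimizer assume that its iterates stay bounded. Dereich, Do \& Jentzen (2026) proved this for a class of strongly convex problems. We show that it is false in the training of \emph{deep neural networks (DNNs)}, already on ordinary data. Draw $N$ inputs in dimension $\fd\geq18$ from any density that is continuous and positive at the origin, such as a Gaussian density, and attach arbitrary labels. With high probability for large $N$, every sufficiently wide network with $L\geq3$ layers and ReLU, GELU, SiLU or softplus activation has an open set of initial values from which the mean square training error of mini-batch Adam tends to infinity, with probability close to one. The error grows like the $2L$-th power of the sum of the learning rates, which is the fastest possible order. This holds for the default hyperparameters, for arbitrarily small non-summable learning rates, and for every $L^2$-penalty. In particular, the expected training error diverges under Gaussian initialization. We also locate the threshold for stability: a penalty $\lambda\|\theta\|^p$ yields a priori bounds if $p>2L$ and fails to do so if $p<2L$.
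\end{abstract}

\tableofcontents

\section{Introduction}

The Adam optimizer of Kingma \& Ba \cite{KB} is the default method for training \emph{deep neural networks} (DNNs). Much of what is known about its iterates for fixed momentum parameters is conditional. The conclusions hold if the iterates remain bounded, or until they leave a prescribed set \cite{DJ24,DDJW,DJK}. Dereich, Do \& Jentzen \cite{DDJ} removed this condition for a class of strongly convex \emph{stochastic optimization problems} (SOPs) by proving pathwise a priori bounds. They name the error analysis of Adam for DNNs as an open problem.

To treat DNNs in the same way one first needs an a priori bound, and there are good reasons to expect one. An Adam step is at most a constant times the learning rate, however large the gradient is. An $L^2$-penalty makes the objective function coercive. With such a penalty, plain \emph{stochastic gradient descent} (SGD) with small learning rates is indeed bounded on every ReLU network (see Proposition~\ref{prop:sgd}).

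We prove that Adam admits no such bound. The training set is not designed for this purpose: a typical random sample with arbitrary labels suffices. Moreover, the training error diverges together with the parameters.

\subsection{Main result: Blow-up of Adam in the training of DNNs}

We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$. The Euclidean norm is $\|\cdot\|$, the maximum norm is $\|\cdot\|_\infty$, and $\sgn(0)=0$, $0^0=1$. Scalar functions act on vectors componentwise.

\begin{setting}\label{set}
\emph{Network.} Let $\fd,L,\ell_1,\dots,\ell_{L-1}\in\N$, $\ell_0=\fd$, $\ell_L=1$. Let $\sigma\colon\R\to\R$ be locally Lipschitz continuous, let $\sigma'$ be a bounded Borel function which equals the derivative of $\sigma$ wherever it exists, and assume
\begin{equation}\label{eq:act}
\textstyle\sup_{z\in\R}|\sigma(z)-z^+|<\infty,\qquad \lim_{z\to-\infty}\sigma'(z)=0,\qquad \lim_{z\to\infty}\sigma'(z)=1 .
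\end{equation}
The vector $\theta\in\R^d$ collects weights $W^l\in\R^{\ell_l\times\ell_{l-1}}$ and biases $b^l\in\R^{\ell_l}$, $l\in[L]$. For $x\in\R^\fd$ let
\[
h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=\sigma(z^l),\qquad \cN(\theta,x)=z^L .
\]
The gradient $\nabla\cN$ with respect to $\theta$ is the one computed by backpropagation:
\begin{equation}\label{eq:bp}
\delta^L=1,\quad \delta^l=\operatorname{diag}(\sigma'(z^l))(W^{l+1})^\top\delta^{l+1},\quad \partial_{W^l_{ij}}\cN=\delta^l_ih^{l-1}_j,\quad \partial_{b^l_i}\cN=\delta^l_i .
\end{equation}
\emph{Training problem.} For data $(x_j,y_j)\in\R^\fd\times\R$, $j\in[N]$, the loss $\loss(z,y)=(z-y)^2$, and a penalty $R\in C^1(\R^d,\R)$, the training error and the sample gradients are
\[
\textstyle\cE(\theta)=\frac1N\sum_{j=1}^N\loss(\cN(\theta,x_j),y_j),\quad
g(\theta,j)=(\partial_z\loss)(\cN(\theta,x_j),y_j)\,\nabla\cN(\theta,x_j)+\nabla R(\theta).
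\]
\emph{Adam.} Let $M\in\N$, $\varepsilon>0$, $\beta_1\in[0,1)$, $\beta_2\in(\beta_1^2,1)$, $(\gamma_n)_{n\in\N}\subseteq(0,1]$, and let $I_{n,m}$, $(n,m)\in\N\times[M]$, be independent and uniformly distributed on $[N]$. Starting from $\Theta_0\in\R^d$ and $\mathbf m_0=\mathbf v_0=0$ let
\begin{equation}\label{eq:adam}
\begin{gathered}
\textstyle G_n=\frac1M\sum_{m=1}^Mg(\Theta_{n-1},I_{n,m}),\\
\mathbf m_n=\beta_1\mathbf m_{n-1}+(1-\beta_1)G_n,\qquad \mathbf v_n=\beta_2\mathbf v_{n-1}+(1-\beta_2)G_n^2,\\
u_n=\frac{\mathbf m_n/(1-\beta_1^n)}{\varepsilon+[\mathbf v_n/(1-\beta_2^n)]^{1/2}},\qquad \Theta_n=\Theta_{n-1}-\gamma_nu_n .
\end{gathered}
\end{equation}
Finally, let $t_n=\sum_{k=1}^n\gamma_k$, $\Gamma=\sup_n\gamma_n$, $r=\beta_1/\sqrt{\beta_2}$, and $T_\beta=(1-\beta_2)^{-1}+(1-r)^{-1}$.
\end{setting}

The number $T_\beta$ measures the length of the memory of Adam. The default values $(\beta_1,\beta_2)=(0.9,0.999)$ give $T_\beta<1011$. Condition \eqref{eq:act} holds for the ReLU, GELU, SiLU, softplus and ELU activations. The symbol $\P_\xi$ refers to the randomness of the mini-batches, for fixed data and $\Theta_0=\xi$.

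\begin{theorem}\label{thm:main}
Let $\fd\geq18$, $L\geq3$, $\alpha\in(0,1)$, and let $x_1,x_2,\ldots$ be i.i.d.\ random vectors in $\R^\fd$ with a density that is continuous and positive at $0$. Then there exists $\fC>0$ such that for every $N\geq\fC$ the inputs $x_1,\dots,x_N$ have the following property with probability at least $1-\alpha$.

In Setting~\ref{set} choose any labels, any $\sigma$, any $\varepsilon$, any penalty with $\|\nabla R(\theta)\|=o(\|\theta\|^{2L-1})$ as $\|\theta\|\to\infty$, and any widths and hyperparameters with
\begin{equation}\label{eq:cond}
\ell_1\geq\fC N^{1/\fd},\qquad \ell_2,\dots,\ell_{L-1}\geq\fC,\qquad MT_\beta\leq\fC^{-1}N^{1-1/\fd}.
\end{equation}
Then there exist $\fc>0$ and a non-empty open set $\cU\subseteq\R^d\setminus\{0\}$ with $s\,\cU\subseteq\cU$ for all $s\geq1$ such that for all $\xi\in\cU$ and all $(\gamma_n)_{n\in\N}\subseteq(0,1]$ it holds that
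\begin{equation}\label{eq:main}
\P_\xi\Bigl(\forall\,n\in\N_0\colon\ \|\Theta_n\|\geq\fc(\|\xi\|+t_n)\ \text{ and }\ \cE(\Theta_n)\geq\fc(\|\xi\|+t_n)^{2L}\Bigr)\geq1-e^{-\fc\|\xi\|/\Gamma}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} is contained in Theorem~\ref{thm:general}. The last condition in \eqref{eq:cond} says that the memory of Adam is somewhat shorter than one epoch. Every fixed choice of $M,\beta_1,\beta_2$ satisfies it for large $N$.

Neither $\cU$ nor $\fc$ depends on the learning rates. Reducing them only increases the lower bound in \eqref{eq:main}, so the blow-up is not caused by steps that are too large. The growth orders in \eqref{eq:main} are optimal, because $u_n$ is bounded (Lemma~\ref{lem:step}) and $\cE(\theta)=O(\|\theta\|^{2L})$.

The proof has three ingredients.
\begin{enumerate}
\item If a bounded number of training samples dominate all gradients, then Adam moves on average along minus the sum of the \emph{signs} of their gradients.
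\item A sum of signs can point the wrong way. The three permutations of $(3,-1,-1)$ all have positive scalar product with $(1,1,1)$, but their signs add up to $-(1,1,1)$. We construct a small network and finitely many inputs for which the signs add up \emph{exactly} to a negative multiple of the parameter vector. The ray through this vector is then followed to infinity.
\item A large random sample contains a rescaled approximate copy of these inputs near the origin. By repeating neurons, a wide network can undo the rescaling and silence all other samples.
\end{enumerate}

\subsection{Strong divergence and the regularization threshold}

\begin{cor}\label{cor:main}
Assume Setting~\ref{set} with inputs that have the property in Theorem~\ref{thm:main}, assume \eqref{eq:cond}, and assume $\sum_n\gamma_n=\infty$.
\begin{enumerate}
\item Let $R(\theta)=\lambda\|\theta\|^2$ with $\lambda\geq0$, and let $\Theta_0$ be independent of the mini-batches with an everywhere positive density. Then it holds for all $\vartheta\in\R^d$, $p>0$ that
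\[
\textstyle\P(\|\Theta_n\|\to\infty)>0,\qquad \inf_{n\in\N}t_n^{-2L}\,\E[\cE(\Theta_n)]>0,\qquad \lim_{n\to\infty}\E\|\Theta_n-\vartheta\|^p=\infty .
\]
\item Let $R(\theta)=\lambda\|\theta\|^p$ with $\lambda>0$ and $p\in(1,\infty)\setminus\{2L\}$. Then $(\Theta_n)_{n\in\N_0}$ is almost surely bounded for every initial value if and only if $p>2L$.
\end{enumerate}
\end{cor}

Thus neither the a priori bounds nor the strong error estimates of \cite{DDJ} extend to the training of DNNs. Section~\ref{sec:dnn} also treats the cross-entropy loss and decoupled weight decay (AdamW). It shows in addition that very wide ReLU networks blow up from arbitrarily small initial weights.

The result has limits. The constants in the proof are very large, and the number $18$ has not been optimized. The set $\cU$ may have a tiny probability under a standard initialization, and we do not claim that a typical training run diverges. We do not treat one hidden layer, sampling without replacement, the borderline case $p=2L$, or memories longer than in \eqref{eq:cond}.

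\subsection{Literature review}

A priori bounds for Adam are proved in \cite{DGJR} for simple quadratic SOPs and in \cite{DDJ} for a larger strongly convex class. Boundedness or localization remains a hypothesis in the ODE approach of \cite{DJK}, in the analysis of RMSprop in \cite{DJ26}, and in the convergence theorem for full-batch training of DNNs in \cite{IJ}.

Reddi, Kale \& Kumar \cite{RKK} showed that Adam can fail because it damps rare large gradients. Further counterexamples are given in \cite{WK,HM}, and the bias on strongly convex SOPs is studied in \cite{DDJW}. The closest divergence result is that of Zhang et al.\ \cite{Z22,Z26}. They construct finite sums on which the iterates and the objective values tend to infinity for small $\beta_2$. They also prove convergence to a neighbourhood of the critical points for large $\beta_2$, assuming Lipschitz continuous gradients and a growth condition on the noise. In these counterexamples the objective function is built for the purpose. In Theorem~\ref{thm:main} it is the training problem of a standard network on a random sample, and only the initial value is chosen.

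For DNNs, the works \cite{DHJ,DJR} show that Adam and other SGD methods fail to reach the optimal risk. In \cite{GJL} the parameters of gradient flows are shown to diverge, while the risk decreases. We know of no earlier proof that the training error of Adam can tend to infinity in the training of DNNs on typical data.

Several ideas used below are known. The comparison of Adam with sign descent goes back at least to \cite{BH}, and counterexamples for stochastic sign descent appear in \cite{KRSJ}. The response of Adam to an isolated gradient is discussed in \cite[Section~4.3]{Qu}, where it is noted as a possible source of instability. Repeating neurons to embed a network in a wider one is classical \cite{FA}. Proposition~\ref{prop:crit} is a lock-in estimate in the spirit of \cite{Bo}. Deducing the divergence of moments from an unlikely event parallels the result of \cite{HJK} on Euler's method. The Lyapunov function in Proposition~\ref{prop:sgd} is from \cite{HJPRS}. None of the results in these works is used in the proofs.

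\subsection{Structure of this article}

Section~\ref{sec:crit} gives a blow-up criterion for Adam on general finite sums. Section~\ref{sec:ray} constructs the networks to which it will be applied. Section~\ref{sec:dnn} combines the two and proves Theorem~\ref{thm:main}. Section~\ref{sec:bounds} contains the complementary a priori bounds and the proof of Corollary~\ref{cor:main}.

\section{A blow-up criterion for Adam for general finite-sum SOPs}\label{sec:crit}

In this section $g\colon\R^d\times[N]\to\R^d$ in \eqref{eq:adam} is an arbitrary function. The main result is Proposition~\ref{prop:crit}. We abbreviate
\[
c_0=\frac{1-\beta_1}{\sqrt{1-\beta_2}}\qquad\text{and}\qquad U=\frac1{(1-r)\sqrt{1-\beta_2}} .
\]

\subsection{Comparison of Adam with sign descent}

\begin{lemma}\label{lem:step}
For every sequence $(G_n)$, every coordinate $i$, and both signs, the update in \eqref{eq:adam} satisfies
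\[
\textstyle\pm u_{n,i}\leq(1-\beta_2)^{-1/2}\sum_{k=0}^{n-1}r^k\,\one\{\pm G_{n-k,i}>0\}\leq U .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Since $1-\beta_1\leq1-\beta_1^n$, the numerator of $\pm u_{n,i}$ is at most $\sum_k\beta_1^k(\pm G_{n-k,i})^+$. For every $k$ the denominator is at least $\sqrt{1-\beta_2}\,\beta_2^{k/2}|G_{n-k,i}|$. Divide term by term.
\end{proof}

In the next lemma $k$ is the age of a mini-batch and $H_k$ counts its dominant samples. The main part of the error is quadratic in these counts.

\begin{lemma}\label{lem:sign}
Let $A\geq1$. There exists $C_0$, depending only on $A,M,\beta_1,\beta_2$, such that the following holds. Let $J\in\N$, $n\geq2J$, $\varepsilon'\in(0,\beta_2^J]$. For $0\leq k<n$, $m\in[M]$ let $\zeta_{k,m}\in\{-1,0,1\}$ and $a_{k,m}\in[0,A]$, with $a_{k,m}\geq\frac12$ if $k<2J$. Put
\[
\textstyle H_k=\sum_m|\zeta_{k,m}|,\qquad Z_k=\sum_m\zeta_{k,m},\qquad X_k=\sum_m\zeta_{k,m}a_{k,m},
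\]
let $Y_k\in\R$ satisfy $|Y_k-X_k|\leq\beta_2^J$, and put
\[
\textstyle\mathsf m=\frac{1-\beta_1}{1-\beta_1^n}\sum_{k<n}\beta_1^kY_k,\qquad \mathsf v=\varepsilon'+\bigl[\frac{1-\beta_2}{1-\beta_2^n}\sum_{k<n}\beta_2^kY_k^2\bigr]^{1/2}.
\]
Then $|\mathsf m/\mathsf v-c_0\sum_{k<2J}r^kZ_k|\leq\Phi(H_0,\dots,H_{2J-1})$, where
\begin{equation}\label{eq:Phi}
\begin{split}
\Phi={}&c_0\sum_{k<2J}r^kH_k\Bigl[2(H_k-1)+\sum_{l<2J,\,l\neq k}H_l\min\{1,2A\beta_2^{(l-k)/2}\}\Bigr]\\
&+C_0\bigl(\beta_2^{J/2}+\one\{H_k\neq1\text{ for all }k<J\}\bigr).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
By Lemma~\ref{lem:step} we have $|\mathsf m/\mathsf v|\leq U$, so the error is always at most $(M+1)U$. We may therefore assume that $H_k=1$ for some $k<J$. Let
\[
\textstyle\mathsf m_0=(1-\beta_1)\sum_{k<2J}\beta_1^kX_k,\qquad \mathsf v_0=\bigl[(1-\beta_2)\sum_{k<2J}\beta_2^kX_k^2\bigr]^{1/2}\geq\frac12\sqrt{1-\beta_2}\,\beta_2^{J/2}.
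\]
Note that $|Y_k|\leq\bar Y:=MA+1$ and $\beta_1^{2J}\leq\beta_2^J$. In both $\mathsf m$ and $\mathsf v$, removing the bias correction costs at most $\bar Y\beta_2^J$, dropping the terms with $k\geq2J$ costs at most $\bar Y\beta_2^J$, and replacing $Y_k$ by $X_k$ costs at most $\beta_2^J$. For $\mathsf v$ this uses the triangle inequality in a weighted $\ell^2$-space. Hence $|\mathsf m-\mathsf m_0|$ and $|\mathsf v-\mathsf v_0|$ are at most $(2\bar Y+2)\beta_2^J$, and
\[
\Bigl|\frac{\mathsf m}{\mathsf v}-\frac{\mathsf m_0}{\mathsf v_0}\Bigr|\leq\frac{|\mathsf m-\mathsf m_0|+U|\mathsf v-\mathsf v_0|}{\mathsf v_0}\leq C_0\beta_2^{J/2}.
\]
Next observe that
\[
\frac{\mathsf m_0}{\mathsf v_0}=c_0\sum_{k<2J}r^k\varpi_k\sgn(X_k),\qquad\text{where}\qquad \varpi_k=\frac{\beta_2^{k/2}|X_k|}{[\sum_{l<2J}\beta_2^lX_l^2]^{1/2}}\in[0,1].
\]
We compare $\varpi_k\sgn(X_k)$ with $Z_k$. If $H_k=0$, both vanish. If $H_k\geq2$, they differ by at most $1+H_k\leq2H_k(H_k-1)$. If $H_k=1$, then $\sgn(X_k)=Z_k$ and $|X_k|\geq\frac12$, so that
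\[
1-\varpi_k\leq\min\Bigl\{1,\sum_{l\neq k}\beta_2^{(l-k)/2}\frac{|X_l|}{|X_k|}\Bigr\}\leq\sum_{l\neq k}H_l\min\{1,2A\beta_2^{(l-k)/2}\}.
\]
Summing over $k$ gives the first line of \eqref{eq:Phi}.
\end{proof}

\subsection{Lock-in of Adam along a ray}

We allow a decoupled weight decay $\mu\geq0$ as in AdamW \cite{LH}. This means that the last equation in \eqref{eq:adam} is replaced by
\begin{equation}\label{eq:adamw}
\Theta_n=(1-\mu\gamma_n)\Theta_{n-1}-\gamma_nu_n .
\end{equation}
Adam is the case $\mu=0$.

\begin{prop}\label{prop:crit}
Let $N,M,P,Q\in\N$, $A\geq1$, $\kappa>0$, $\eta\in(0,1]$ and $\beta_1,\beta_2$ satisfy
\begin{equation}\label{eq:rare}
40AP^2MT_\beta\leq\eta N,
\end{equation}
and let $\nu=Qc_0M/((1-r)N)$. There exist $\fe>0$, $B\geq1$, depending only on these numbers, such that the following holds.

Let $E\subseteq[d]$, $w\in\R^E$ and $\zeta_i(j)\in\{-1,0,1\}$ satisfy for all $i\in E$ that
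\begin{equation}\label{eq:ray}
\textstyle1\leq\sum_{j=1}^N|\zeta_i(j)|\leq P\qquad\text{and}\qquad-\sum_{j=1}^N\zeta_i(j)=Qw_i .
\end{equation}
For $s>0$ let
\[
\cT(s)=\{\theta\in\R^d\colon|\theta_i-sw_i|\leq\eta s\text{ for }i\in E,\ |\theta_i|\leq Bs\text{ for }i\notin E\}.
\]
Let $s_0>0$ and $\Lambda_i>0$ satisfy for all $s\geq s_0$, $\theta\in\cT(s)$, $i\in E$, $j\in[N]$ that
\begin{equation}\label{eq:hyp}
\dist\Bigl(\frac{g_i(\theta,j)}{\Lambda_is^\kappa},\,\zeta_i(j)[1,A]\Bigr)\leq\fe,\qquad \varepsilon\leq\fe\Lambda_is_0^\kappa,\qquad \Gamma\leq\fe s_0 .
\end{equation}
Let $\mu\in[0,\nu/s_0]$ and $s_n=(1-\mu\gamma_n)s_{n-1}+\nu\gamma_n$. Let $\xi\in\R^d$ satisfy
\begin{equation}\label{eq:start}
|\xi_i-s_0w_i|<\eta s_0/2\ \text{ for }i\in E\qquad\text{and}\qquad|\xi_i|<s_0\ \text{ for }i\notin E .
\end{equation}
Then $\P_\xi(\exists\,n\colon\Theta_n\notin\cT(s_n))$ is at most
\begin{enumerate}
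\item $Bd\exp(-\fe s_0/\Gamma)$ if $\mu=0$, and
\item $Bd\,s_0^{-2}\sum_n\gamma_n^2$ for every $\mu\in[0,\nu/s_0]$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
Note that $\|w\|_\infty\leq P<N$.

\emph{Step 1: comparison variables.} Fix $i\in E$ and a sign $\pm$. For $J\in\N$ and $n\geq2J$ form $H_k$ and $Z_k$, $k<2J$, as in Lemma~\ref{lem:sign} from $\zeta_{k,m}=\zeta_i(I_{n-k,m})$. Let
\[
\textstyle\Xi_n=\Phi(H_0,\dots,H_{2J-1})\mp\bigl(c_0\sum_{k<2J}r^kZ_k+\nu w_i\bigr)-\eta\nu/2 .
\]
This variable depends only on the mini-batches $n-2J+1,\dots,n$. By \eqref{eq:ray} the term in brackets has mean $r^{2J}\nu w_i$. The $H_k$ are independent and satisfy
\[
\textstyle\E[H_k]\leq\frac{PM}N,\qquad\E[H_k(H_k-1)]\leq(\frac{PM}N)^2,\qquad\P(H_k=1)\geq\frac1N(1-\frac PN)^{M-1}>0 .
\]
Moreover, $\sum_{l\neq k}\min\{1,2A\beta_2^{(l-k)/2}\}\leq k+4A/(1-\beta_2)$. By \eqref{eq:rare} the first line of \eqref{eq:Phi} therefore has mean at most
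\[
c_0\Bigl(\frac{PM}N\Bigr)^2\sum_{k\geq0}r^k\Bigl(2+k+\frac{4A}{1-\beta_2}\Bigr)\leq c_0\Bigl(\frac{PM}N\Bigr)^2\frac{5AT_\beta}{1-r}\leq\frac{\eta\nu}8 .
\]
The mean of the second line tends to $0$ as $J\to\infty$. We can thus fix $J$ and $K$, depending only on the numbers in the first sentence of the proposition, such that
\begin{equation}\label{eq:Xi}
\E[\Xi_n]\leq-\eta\nu/4\qquad\text{and}\qquad|\Xi_n|\leq K .
\end{equation}
Let $B=\max\{U/\nu,4J,2(16JK/\eta)^2\}$ and choose $\fe>0$ so small that
\[
M\fe\leq\beta_2^J,\qquad 1-2J\nu\fe\geq2^{-1/\kappa},\qquad 2J\fe(U+\nu P)\leq\frac\eta4,\qquad \fe\leq\frac{\eta^2\nu}{16JK^2}.
\]

\emph{Step 2: a pathwise induction.} We have $\mu\gamma_n\leq\nu\fe\leq1$ and $\nu-\mu s_n=(1-\mu\gamma_n)(\nu-\mu s_{n-1})\geq0$. Hence $0\leq s_n-s_{n-1}\leq\nu\fe s_0$. Let $\pi_{k,n}=\prod_{l=k+1}^n(1-\mu\gamma_l)$ and consider the event on which
\begin{equation}\label{eq:good}
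\textstyle\sum_{k=2J}^n\pi_{k,n}\gamma_k\Xi_k\leq\eta s_0/4\qquad\text{for all $n\geq2J$, all $i\in E$ and both signs.}
\end{equation}
We claim that on this event $\Theta_n\in\cT(s_n)$ for all $n$. For $i\notin E$ the bound $|\Theta_{n,i}|\leq Bs_n$ follows inductively from $|u_{n,i}|\leq U\leq B\nu$. For $i\in E$ let $\Delta_n=\pm(\Theta_{n,i}-s_nw_i)-\eta s_n/2$. It suffices to show $\Delta_n\leq\eta s_0/2$. We have $\Delta_0\leq0$ and
\begin{equation}\label{eq:Delta}
\Delta_n=(1-\mu\gamma_n)\Delta_{n-1}+\gamma_n\bigl(\mp(u_{n,i}+\nu w_i)-\eta\nu/2\bigr).
\end{equation}
For $n<2J$ this gives $\Delta_n\leq2J\Gamma(U+\nu P)\leq\eta s_0/4$.

Now let $n\geq2J$ and suppose that $\Theta_k\in\cT(s_k)$ for all $k<n$. Put
\[
Y_k=\frac{MG_{n-k,i}}{\Lambda_is_{n-1}^\kappa}\qquad\text{and}\qquad\varepsilon'=\frac{M\varepsilon}{\Lambda_is_{n-1}^\kappa}.
\]
The ratios $(s_{n-1-k}/s_{n-1})^\kappa$ are at most $1$, and they are at least $\frac12$ for $k<2J$. By \eqref{eq:hyp}, Lemma~\ref{lem:sign} therefore applies, and $u_{n,i}=\mathsf m/\mathsf v$. It shows that the last bracket in \eqref{eq:Delta} is at most $\Xi_n$. The same holds at the times $2J,\dots,n-1$. Iterating \eqref{eq:Delta} and using \eqref{eq:good} gives $\Delta_n\leq\eta s_0/2$, which proves the claim.

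\emph{Step 3: the probability of \eqref{eq:good}.} Split the times $k\geq2J$ into the $2J$ residue classes modulo $2J$. Within one class the $\Xi_k$ are independent.

Let $\mu=0$ and $a=\eta\nu/(2K^2\Gamma)$. Hoeffding's lemma and \eqref{eq:Xi} give
\[
\E[e^{a\gamma_k\Xi_k}]\leq\exp(-a\gamma_k\eta\nu/4+a^2\gamma_k^2K^2/2)\leq1 .
\]
By the maximal inequality for non-negative supermartingales, the partial sums of $\gamma_k\Xi_k$ in one class ever exceed $\eta s_0/(8J)$ with probability at most $e^{-a\eta s_0/(8J)}\leq e^{-\fe s_0/\Gamma}$. A union bound over classes, signs and coordinates proves (i).

For general $\mu$ the weights $\pi_{k,n}\in[0,1]$ are non-decreasing in $k$, and $\E[\Xi_k]\leq0$. Summation by parts thus bounds the sum in \eqref{eq:good} by $2\sup_n|\sum_{k=2J}^n\gamma_k(\Xi_k-\E[\Xi_k])|$. Kolmogorov's maximal inequality, applied in each class at the level $\eta s_0/(16J)$, and a union bound prove (ii).
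\end{proof}

\section{Outward rays for sign descent for DNNs}\label{sec:ray}

In this section we construct networks which satisfy \eqref{eq:ray}. Fix $\fd\geq18$ and $L\geq3$. All constants in this section depend only on $\fd$ and $L$.

A \emph{homogeneous network} is a network with $\sigma(z)=z^+$, $\sigma'=\one_{(0,\infty)}$ and $b^2=\dots=b^L=0$. Its parameters are the weights and the first-layer biases. We denote the set of these coordinates by $E$ and the output by $\cN_0(w,x)$, $w\in\R^E$.

\subsection{A spanning family of sign patterns}

Partition $[\fd]$ into six blocks $\mathcal I_1,\dots,\mathcal I_6$ of size at least $3$. For $\tau\in[6]$ let $\cA_\tau$ be the vertex set of a simplex in $\R^{\mathcal I_\tau}\subseteq\R^\fd$ whose relative interior contains $0$, with $|\cA_\tau|=|\mathcal I_\tau|+1$. Put $\cA^*=\bigcup_\tau\cA_\tau$. After a small perturbation within the blocks we may assume that these vectors are rational and that
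\begin{equation}\label{eq:genpos}
\text{any three members of the list formed by $\cA^*$ and the $\fd$ unit vectors are linearly independent.}
\end{equation}
Let $\cA=\cA^*\cup\{\circ\}$. Put $\varphi_a(x)=\langle a,x\rangle$ for $a\in\cA^*$ and $\varphi_\circ(x)=1$, and define
\[
\psi_\tau=\sum_{a\in\cA_\tau}\varphi_a^+,\qquad\psi=\sum_{\tau=1}^6\psi_\tau,\qquad f_\tau=1-\psi-\psi_\tau=\sum_{a\in\cA}V_{\tau a}\varphi_a^+ .
\]
Here $V_{\tau\circ}=1$, $V_{\tau a}=-2$ for $a\in\cA_\tau$, and $V_{\tau a}=-1$ otherwise. The function $\psi_\tau$ depends only on block $\tau$, is positively homogeneous, and is positive unless that block vanishes. In particular, $\psi(x)/\|x\|$ is bounded away from $0$. Let
\[
(\fs_\tau,\omega_\tau)=\begin{cases}(1,3)&\tau\in\{1,2,3\},\\(-1,1)&\tau\in\{4,5,6\},\end{cases}\qquad\qquad F=\sum_{\tau=1}^6\fs_\tau\omega_\tau^{L-1}f_\tau^+ .
\]

Call $v\in\{0,1\}^6$ \emph{mixed} if $(v_1,v_2,v_3)\neq0$ and $(v_4,v_5,v_6)\neq0$. For $x\in\R^\fd$ put
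\[
\chi_a(x)=\one\{\varphi_a(x)>0\},\qquad v_\tau(x)=\one\{f_\tau(x)>0\},\qquad(\varsigma_1(x),\dots,\varsigma_{\fd+1}(x))=(\sgn(x),1).
\]
Call $x$ \emph{generic} if all its coordinates and all $\varphi_a(x)$ are non-zero. Call it \emph{regular} if in addition $F(x)$ and all $f_\tau(x)$ are non-zero and $v(x)$ is mixed. Define the integer vector
\[
\Psi=\bigl((\chi_a\varsigma_i)_{a\in\cA,\,i\in[\fd+1]},\ (v_\tau\chi_a)_{\tau\in[6],\,a\in\cA^*},\ (v_\tau v_{\tau'})_{1\leq\tau\leq\tau'\leq6}\bigr).
\]

\begin{lemma}\label{lem:span}
The finite set $\cV=\{-\sgn(F(x))\Psi(x)\colon x\text{ regular}\}$ satisfies $\cV=-\cV$, and it spans the whole space in which $\Psi$ takes its values.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Let $x$ be generic. Multiplying its blocks by positive numbers changes neither $\chi$ nor $\varsigma$, and it lets $(\psi_1,\dots,\psi_6)$ take every value in $(0,\infty)^6$. The map $(\psi_\tau)_\tau\mapsto(f_\tau)_\tau$ is an affine bijection of $\R^6$ which sends $(\frac17,\dots,\frac17)$ to $0$. So $(f_\tau)_\tau$ can be any vector near $0$. Consequently, every mixed $v$ occurs at regular points together with the given $\chi(x),\varsigma(x)$ and with either sign of $F$. This proves $\cV=-\cV$.

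It also shows that a vector $(\mathsf a,\mathsf b,\mathsf c)$ orthogonal to $\cV$ satisfies
\begin{equation}\label{eq:rel}
\sum_{a,i}\mathsf a_{ai}\chi_a(x)\varsigma_i(x)+\sum_{\tau}\sum_{a\in\cA^*}\mathsf b_{\tau a}v_\tau\chi_a(x)+\sum_{\tau\leq\tau'}\mathsf c_{\tau\tau'}v_\tau v_{\tau'}=0
\end{equation}
for all generic $x$ and all mixed $v$. The alternating sum over $\{0,1\}^3$ of a polynomial of degree at most $2$ is zero. If such a polynomial vanishes on $\{0,1\}^3\setminus\{0\}$, it therefore vanishes at $0$. Applying this first to $(v_1,v_2,v_3)$ and then to $(v_4,v_5,v_6)$ extends \eqref{eq:rel} to all $v\in\{0,1\}^6$. Comparing multilinear coefficients in $v$ gives, for generic $x$,
\[
\textstyle\mathsf c_{\tau\tau'}=0\ \ (\tau<\tau'),\qquad\mathsf c_{\tau\tau}+\sum_{a\in\cA^*}\mathsf b_{\tau a}\chi_a(x)=0,\qquad\sum_{a,i}\mathsf a_{ai}\chi_a(x)\varsigma_i(x)=0 .
\]
The functions $\chi_a\varsigma_i$ include $1$ and all $\chi_a$. So it remains to show that they are linearly independent on the generic points.

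Suppose that $\sum_{a,i}\mathsf a_{ai}\chi_a\varsigma_i=0$ there. Let $a\in\cA^*$ and $i\in[\fd]$. By \eqref{eq:genpos} there is a point at which $\varphi_a$ and the $i$-th coordinate vanish, while all other $\varphi_{a'}$ and all other coordinates do not. Near this point $(\chi_a,\varsigma_i)$ takes all four values in $\{0,1\}\times\{-1,1\}$, and the other factors are constant. The mixed difference of the four resulting equations gives $\mathsf a_{ai}=0$. Crossing one hyperplane at a time then gives $\mathsf a_{a,\fd+1}=0$ and $\mathsf a_{\circ i}=0$. Finally, the constant term $\mathsf a_{\circ,\fd+1}$ vanishes.
\end{proof}

\subsection{A narrow network with an outward ray}

\begin{prop}\label{prop:proto}
There exist $P,Q\in\N$, points $p_1,\dots,p_P\in\{\psi<1\}$ (repetitions allowed), and a homogeneous network with hidden widths $|\cA|,6,\dots,6$ and parameter vector $\bw$, $\|\bw\|_\infty\geq3$, such that
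\begin{enumerate}
\item it holds that $z^1_a=\varphi_a$ and $z^2_\tau=\omega_\tau f_\tau$;
\item at every $p_c$, all input coordinates and all $z^l_i$, $l\in[L]$, are non-zero, and $\delta^l_i\neq0$ whenever $z^l_i>0$;
\item every component of $\nabla\cN_0(\bw,\cdot)$ is non-zero at some $p_c$; and
\item it holds that $-\sum_{c=1}^P\sgn\bigl(\cN_0(\bw,p_c)\nabla\cN_0(\bw,p_c)\bigr)=Q\bw$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:proto}]
For each vector in $\cV$ fix one regular point that produces it. These points lie in $\{\psi<1\}$, since some $f_\tau$ is positive there. For a rational $\iota>0$ define the symmetric $6\times6$ matrix $\mathsf K$ by
\[
\mathsf K_{\tau\tau}=\fs_\tau\omega_\tau\qquad\text{and}\qquad\mathsf K_{\tau\tau'}=-\iota\,\fs_\tau\one\{\fs_\tau=\fs_{\tau'}\}\quad(\tau\neq\tau').
\]
Let the first layer compute $(\varphi_a)_{a\in\cA}$, write $W^1_{a,\fd+1}$ for the bias $b^1_a$, and let
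\[
W^2_{\tau a}=\omega_\tau V_{\tau a},\qquad W^l_{\tau\tau'}=\fs_\tau\mathsf K_{\tau\tau'}\quad(3\leq l\leq L-1),\qquad W^L_\tau=\mathsf K_{\tau\tau}.
\]
This defines $\bw$ and gives (i). The intermediate matrices have the entries $\omega_\tau$ on the diagonal, $-\iota$ between distinct neurons of equal sign $\fs$, and $0$ elsewhere.

Consider one of the chosen points and let $\iota$ be small. By induction on $l\in\{2,\dots,L-1\}$ we have $z^l_\tau>0$ if $v_\tau=1$ and $z^l_\tau<0$ if $v_\tau=0$. Indeed, for $v_\tau=1$ we have $z^l_\tau=\omega_\tau^{l-1}f_\tau+O(\iota)$. For $v_\tau=0$ and $l\geq3$, the number $z^l_\tau$ is $-\iota$ times the sum of the preceding activations of sign $\fs_\tau$. This sum is positive because $v$ is mixed. It follows that $\cN_0=F+O(\iota)$ and
\[
\delta^l_\tau=v_\tau\bigl(\fs_\tau\omega_\tau^{L-l}+O(\iota)\bigr)\quad(2\leq l\leq L-1),\qquad
\delta^1_a=\chi_a\Bigl(\sum_\tau v_\tau\fs_\tau\omega_\tau^{L-1}V_{\tau a}+O(\iota)\Bigr).
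\]
In the last sum the terms with $\tau\leq3$ have a common sign and total modulus at least $9$. The others have total modulus at most $4$. Thus $\sgn(\delta^1_a)=\fs_a\chi_a$, where $\fs_\circ=1$ and $\fs_a=-1$ for $a\in\cA^*$.

Fix $\iota$ so small that these sign statements, including $\sgn(\cN_0)=\sgn(F)$, hold at all chosen points. This gives (ii). By \eqref{eq:bp} the signs of the partial derivatives of $\cN_0$ at these points are
\begin{equation}\label{eq:table}
\begin{array}{c|cccc}
\text{parameter}&W^1_{ai}&W^2_{\tau a}&W^l_{\tau\tau'}\ (3\leq l<L)&W^L_\tau\\\hline
\text{sign}&\fs_a\chi_a\varsigma_i&\fs_\tau v_\tau\chi_a&\fs_\tau v_\tau v_{\tau'}&v_\tau .
\end{array}
\end{equation}
Consider the rational vector
\[
\mathbf t=\bigl((\fs_aW^1_{ai})_{a\in\cA,\,i\in[\fd+1]},\ (\fs_\tau W^2_{\tau a})_{\tau\in[6],\,a\in\cA^*},\ (\mathsf K_{\tau\tau'})_{\tau\leq\tau'}\bigr).
\]
By Lemma~\ref{lem:span} it is a rational linear combination of $\cV$. The elements of $\cV$ add up to zero, so all coefficients can be made positive. Let $Q$ be a common denominator. List each chosen point as many times as $Q$ times its coefficient. The resulting list $p_1,\dots,p_P$ satisfies
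\[
\textstyle-\sum_{c=1}^P\sgn(F(p_c))\Psi(p_c)=Q\mathbf t .
\]
Comparing with \eqref{eq:table} gives (iv). For the parameter $W^2_{\tau\circ}$ this uses $v_\tau\chi_\circ=v_\tau v_\tau$ and $\fs_\tau\mathsf K_{\tau\tau}=\omega_\tau=W^2_{\tau\circ}$. Finally, every entry in \eqref{eq:table} is a component of $\Psi$ up to a fixed sign, and every vector of the spanning set $\cV$ occurs in the list. This gives (iii).
\end{proof}

\subsection{Wide networks with an outward ray}

For $\rho\in(0,\infty)^6$ let $D_\rho\colon\R^\fd\to\R^\fd$ multiply block $\tau$ by $\rho_\tau$, and let $\rho_*=\min_\tau\rho_\tau$. Put $o_c=\sgn(\cN_0(\bw,p_c))$ for $c\in[P]$.

\begin{lemma}\label{lem:wide}
There exist $\eta_0\in(0,1)$ and $A_0\geq1$ such that the following holds. Let $\rho\in(0,1]^6$, let $x_1,\dots,x_N\in\R^\fd$, and let $j_1,\dots,j_P\in[N]$ be distinct. Assume
\begin{equation}\label{eq:critical}
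\|D_\rho^{-1}x_{j_c}-p_c\|<\eta_0\ \text{ for }c\in[P],\qquad\psi(D_\rho^{-1}x_j)\geq2\ \text{ for }j\notin\{j_1,\dots,j_P\},
\end{equation}
and assume $\ell_1\geq|\cA|/(\eta_0\rho_*)$ and $\ell_2,\dots,\ell_{L-1}\geq6/\eta_0$. Then there exist $w\in\R^E$ with $\|w\|_\infty\geq3$, positive numbers $\lambda_0$ and $(\lambda_i)_{i\in E}$, and signs $o_{c,i}\in\{-1,0,1\}$ such that for all $w'\in\R^E$ with $\|w'-w\|_\infty\leq\eta_0\rho_*$:
\begin{enumerate}
\item for every $i\in E$ some $o_{c,i}$ is non-zero, and $-\sum_co_co_{c,i}=Qw_i$;
\item at $x_{j_c}$ all preactivations of the homogeneous network $w'$ are non-zero, and
\[
\cN_0(w',x_{j_c})\in\lambda_0o_c[1,A_0],\qquad\partial_i\cN_0(w',x_{j_c})\in\lambda_io_{c,i}[1,A_0];
\]
\item at all other $x_j$ all components of $z^2$ are negative.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:wide}]
Put $\rho_\circ=1$ and $\rho_a=\rho_\tau$ for $a\in\cA_\tau$. Let $m_1=\ell_1/\sum_{a\in\cA}\rho_a^{-1}$ and $m_l=\ell_l/6$ for $2\leq l<L$. All $m_l$ are at least $1/\eta_0$.

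Assign to each hidden neuron a \emph{type}, which is a neuron of the same layer of the narrow network in Proposition~\ref{prop:proto}. In layer $1$ use type $a$ for $m_1/\rho_a$ neurons. In layer $l\geq2$ use each type for $m_l$ neurons. Round these numbers up or down so that they add up to $\ell_l$. The relative rounding errors are at most $\eta_0$. Let each entry of $w$ be the entry of $\bw$ for the corresponding types, and let $o_{c,i}$ be the sign of the corresponding component of $\nabla\cN_0(\bw,p_c)$. Then (i) follows from items (iii) and (iv) of Proposition~\ref{prop:proto}.

Evaluate the network $w'$ at $x=D_\rho\bar x$. For a first-layer neuron $i$ of type $a$ put $\bar z^1_i=z^1_i/\rho_a$, and put
\begin{equation}\label{eq:normal}
\bar z^l=\frac{z^l}{m_1\cdots m_{l-1}}\quad(l\geq2),\qquad\bar\delta^l=\frac{\delta^l}{m_{l+1}\cdots m_{L-1}}\quad(l\geq1),
\end{equation}
where empty products equal $1$. We have $\varphi_a(x)=\rho_a\varphi_a(\bar x)$, $\|x\|\leq\|\bar x\|$ and $\|w'-w\|_\infty\leq\eta_0\rho_a$. Hence $\bar z^1_i=\varphi_a(\bar x)+O(\eta_0(1+\|\bar x\|))$.

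For $l\geq2$, the number $\bar z^l_i$ is a sum over the types in layer $l-1$. Each summand is $1+O(\eta_0)$ times the average, over the neurons $k$ of that type, of $(\bar z^{l-1}_k)^+$ multiplied by a weight within $\eta_0$ of the corresponding entry of $\bw$. By induction,
\begin{equation}\label{eq:close}
\bar z^l_i=z^l_{\operatorname{type}(i)}(\bw,\bar x)+O(\eta_0(1+\|\bar x\|))\qquad(l\in[L]),
\end{equation}
with constants that do not depend on $\rho$ or on the widths.

If $\psi(\bar x)\geq2$, then $f_\tau(\bar x)\leq-\psi(\bar x)/2$, and $\psi(\bar x)$ is at least a positive constant times $1+\|\bar x\|$. For small $\eta_0$, \eqref{eq:close} therefore bounds all $\bar z^2_i$ from above by a negative constant. This proves (iii).

If $\|\bar x-p_c\|<\eta_0$, then all $\bar z^l_i$ are within $O(\eta_0)$ of the non-zero preactivations of the narrow network at $p_c$. For small $\eta_0$ a neuron is thus active exactly when its type is. The same averaging argument, run backwards, shows that $\bar\delta^l_i$ is within $O(\eta_0)$ of the narrow value. By item (ii) of Proposition~\ref{prop:proto}, a factor of a partial derivative in \eqref{eq:bp} vanishes in the narrow network only at an inactive neuron. It then vanishes exactly in the wide network too. After normalization, all other partial derivatives and the output are within a factor $2$ of their narrow values.

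Let $\underline a$ and $\overline a$ be the smallest and the largest modulus of these finitely many non-zero narrow values. Then (ii) holds with $A_0=4\overline a/\underline a$, where $\lambda_0$ and $\lambda_i$ are $\underline a/2$ times the respective normalizing factors. For later use we record that
\begin{equation}\label{eq:lambda}
\lambda_0=\tfrac12\underline a\,m_1\cdots m_{L-1}\qquad\text{and}\qquad\lambda_i\geq\tfrac12\underline a\,\rho_* .\qedhere
\end{equation}
\end{proof}

\section{Blow-up of Adam for DNNs with random training data}\label{sec:dnn}

We first show that a large random sample satisfies \eqref{eq:critical} for some $\rho$. We then apply Proposition~\ref{prop:crit} to obtain Theorem~\ref{thm:general}, the main result of this section.

\subsection{Prescribed configurations in random samples}

\begin{lemma}\label{lem:sample}
Let $\alpha\in(0,1)$ and let $(x_j,y_j)$, $j\in\N$, be i.i.d.\ in $\R^\fd\times\{-1,1\}$ with a joint density $\mathfrak f$ that is continuous and positive at $(0,1)$ and $(0,-1)$. Then there exists $C_1$ such that for every $N\geq C_1$ the following holds with probability at least $1-\alpha$. There are $\rho\in[C_1^{-1}N^{-1/\fd},1]^6$ and distinct $j_1,\dots,j_P\in[N]$ which satisfy \eqref{eq:critical} and $y_{j_c}=-o_c$ for all $c\in[P]$.
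\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
The set $\mathcal K=\{\psi<2\}$ is open and bounded. Choose open balls $\mathcal B_c\subseteq\mathcal K$ around the $p_c$, of a common radius less than $\eta_0$, so that any two are equal or disjoint. For $u\geq1$ let $S_u=D_{\rho(u)}$, where $\rho(u)=(u^{|\mathcal I_2|},u^{-|\mathcal I_1|},1,1,1,1)$. This map preserves volume. The volume of $\mathcal K\cap S_u\mathcal K$ tends to $0$ as $u\to\infty$, because $S_u$ contracts the second block.

Let $\Pi$ be a Poisson point process on $\R^\fd\times\{-1,1\}$ with intensity $\mathfrak f(0,y)\,\mathrm dx$. Let $\mathcal F_u$ be the event that $\Pi$ has exactly $P$ points in $S_u\mathcal K\times\{-1,1\}$ and that they can be numbered so that the $c$-th one lies in $S_u\mathcal B_c\times\{-o_c\}$. Its probability $\pi_0$ is positive and does not depend on $u$.

Fix $k\in\N$ with $(1-\pi_0/2)^k\leq\alpha/3$. Let $\mathcal O$ be the set of points that lie in at least two of the sets $S_{u^l}\mathcal K$, $l\in[k]$. Choose $u$ so large that $\Pi$ has a point in $\mathcal O\times\{-1,1\}$ with probability at most $\min\{\alpha/3,\pi_0/2\}$. After the points in this set are deleted, the $k$ events corresponding to $\mathcal F_{u^l}$ are independent and have probabilities at least $\pi_0/2$. Hence $\P(\bigcup_{l=1}^k\mathcal F_{u^l})\geq1-2\alpha/3$.

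This union is determined by the numbers of points in finitely many disjoint bounded sets. For every bounded Borel set $\mathcal B$ we have $N\,\P(N^{1/\fd}x_1\in\mathcal B,\,y_1=y)\to\mathfrak f(0,y)\operatorname{vol}(\mathcal B)$. By the Poisson limit theorem for multinomial distributions, the corresponding counts of $(N^{1/\fd}x_j,y_j)_{j\in[N]}$ converge in law to those of $\Pi$. For large $N$ the assertion therefore holds, with probability at least $1-\alpha$, for one of the vectors $\rho=N^{-1/\fd}\rho(u^l)$, $l\in[k]$.
\end{proof}

\subsection{Blow-up for regression and classification problems}

\begin{theorem}\label{thm:general}
Let $\fd\geq18$, $L\geq3$, $\alpha\in(0,1)$, and consider Setting~\ref{set} in one of the following cases.
\begin{itemize}
\item[(R)] $q=2$, $\loss(z,y)=(z-y)^2$, the inputs are as in Theorem~\ref{thm:main}, and the labels are arbitrary.
\item[(C)] $q=1$, $\loss(z,y)=\ln(1+e^{-yz})$, and the data are as in Lemma~\ref{lem:sample}.
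\end{itemize}
Then there exists $\fC>0$ such that for every $N\geq\fC$ there is an event of probability at least $1-\alpha$, depending only on the inputs in case (R), on which the following holds. Whenever \eqref{eq:cond} holds and $\|\nabla R(\theta)\|=o(\|\theta\|^{qL-1})$, there exist $\fc>0$ and a non-empty open set $\cU\subseteq\R^d\setminus\{0\}$ with $s\,\cU\subseteq\cU$ for $s\geq1$ such that for all $\xi\in\cU$ and all $(\gamma_n)_{n\in\N}\subseteq(0,1]$:
\begin{enumerate}
\item Adam satisfies
\[
\P_\xi\bigl(\forall\,n\colon\|\Theta_n\|\geq\fc(\|\xi\|+t_n)\text{ and }\cE(\Theta_n)\geq\fc(\|\xi\|+t_n)^{qL}\bigr)\geq1-e^{-\fc\|\xi\|/\Gamma};
\]
\item if $0<\mu\leq\fc/\|\xi\|$ and $\sum_n\gamma_n=\infty$, then AdamW \eqref{eq:adamw} satisfies
\[
\textstyle\P_\xi\bigl(\liminf_{n\to\infty}\cE(\Theta_n)\geq\fc\mu^{-qL}\bigr)\geq1-\fc^{-1}\|\xi\|^{-2}\sum_n\gamma_n^2 .
\]
\end{enumerate}
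\end{theorem}

Since $L\geq3$, $L^2$-penalties are admissible in both cases. For $\mu\Gamma\leq1$ and $\sum_n\gamma_n=\infty$, Lemma~\ref{lem:step} gives the elementary bound $\limsup_n\|\Theta_n\|_\infty\leq U/\mu$ for AdamW. Item (ii) shows that the resulting bound of order $\mu^{-qL}$ for the training error is attained as $\mu\to0$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
In case (R) we apply Lemma~\ref{lem:sample} with auxiliary independent uniform marks in $\{-1,1\}$ and then discard the marks. In both cases we obtain, with probability at least $1-\alpha$, a vector $\rho$ with $\rho_*\geq C_1^{-1}N^{-1/\fd}$ and indices $j_c$ which satisfy \eqref{eq:critical}. In case (C) we also have $y_{j_c}=-o_c$.

Put $\eta=\eta_0\rho_*$, $A=A_0^2$ and $\kappa=qL-1$. For large $\fC$, condition \eqref{eq:cond} implies \eqref{eq:rare} and the assumptions of Lemma~\ref{lem:wide} on the widths. With the objects from that lemma let
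\[
\Lambda_i=q\lambda_0^{q-1}\lambda_i,\qquad\zeta_i(j_c)=o_co_{c,i},\qquad\zeta_i(j)=0\ \text{ for }j\notin\{j_1,\dots,j_P\}.
\]
Item (i) of Lemma~\ref{lem:wide} gives \eqref{eq:ray}. Let $\fe$, $B$, $\nu$ and $\cT(s)$ be as in Proposition~\ref{prop:crit}. We verify the first condition in \eqref{eq:hyp}.

For $\theta\in\cT(s)$ let $w'=(\theta_i/s)_{i\in E}$, which ranges over the compact set $\{\|w'-w\|_\infty\leq\eta\}$. All limits below are for $s\to\infty$, uniformly in $\theta\in\cT(s)$. The biases $b^l$, $l\geq2$, are $O(s)=o(s^l)$. By \eqref{eq:act} and induction on $l$,
\[
s^{-l}z^l(\theta,x_j)-z^l(w',x_j)\to0,\qquad s^{-l}h^l(\theta,x_j)-h^l(w',x_j)\to0,\qquad s^{l-L}\delta^l(\theta,x_j)=O(1),
\]
where quantities with the argument $w'$ belong to the homogeneous network.

Let $j=j_c$. By item (ii) of Lemma~\ref{lem:wide} and compactness, the components of $z^l(w',x_j)$ are bounded away from $0$. Hence $\sigma'(z^l(\theta,x_j))-\one_{(0,\infty)}(z^l(w',x_j))\to0$. By \eqref{eq:bp},
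\[
s^{1-L}\partial_i\cN(\theta,x_j)-\partial_i\cN_0(w',x_j)\to0\qquad(i\in E).
\]
Furthermore,
\[
s^{-(q-1)L}(\partial_z\loss)(\cN(\theta,x_j),y_j)-q\,o_c\,|\cN_0(w',x_j)|^{q-1}\to0 .
\]
In case (C) this holds because $\partial_z\loss(z,y)=-y/(1+e^{yz})$ and $y_j\cN(\theta,x_j)\to-\infty$.

Let $j\notin\{j_1,\dots,j_P\}$. By item (iii) of Lemma~\ref{lem:wide} we have $\sigma'(z^2(\theta,x_j))\to0$, and therefore $s^{l-L}\delta^l\to0$ for $l\in\{1,2\}$. We also have $h^l(w',x_j)=0$, and therefore $s^{-l}h^l(\theta,x_j)\to0$, for $l\geq2$. Thus $s^{1-L}\partial_i\cN(\theta,x_j)\to0$ for all $i\in E$, while the derivative of the loss is $O(s^{(q-1)L})$.

Finally, $\|\theta\|$ lies between $2s$ and a constant multiple of $s$ on $\cT(s)$, so that $s^{-\kappa}\nabla R(\theta)\to0$. Together with item (ii) of Lemma~\ref{lem:wide} these limits show that
\begin{equation}\label{eq:limit}
\dist\Bigl(\frac{g_i(\theta,j)}{\Lambda_is^\kappa},\,\zeta_i(j)[1,A]\Bigr)\to0\qquad(i\in E,\ j\in[N]).
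\end{equation}

Choose $s_*$ so large that $Bd\,e^{-\fe s_*/2}\leq1$ and that \eqref{eq:hyp} holds for all $s_0\geq s_*$ and $\Gamma\leq1$. After enlarging $s_*$, the sample $j_1$ alone shows that $s^{-qL}\cE$ is bounded below by a positive constant on $\cT(s)$ for $s\geq s_*$. Let $\cU$ be the set of all $\xi$ which satisfy \eqref{eq:start} for some $s_0>s_*$. It is open, non-empty and stable under multiplication by numbers $s\geq1$. For $\xi\in\cU$ the norm $\|\xi\|$ lies between $2s_0$ and a constant multiple of $s_0$.

For $\mu=0$ we have $s_n=s_0+\nu t_n$. By item (i) of Proposition~\ref{prop:crit}, $\Theta_n\in\cT(s_n)$ holds for all $n$ with probability at least $1-e^{-\fe s_0/(2\Gamma)}$. This proves (i). In the situation of (ii), $\fc\leq\nu$ ensures $\mu\leq\nu/s_0$, and $s_n\to\nu/\mu$. So (ii) follows from item (ii) of Proposition~\ref{prop:crit}.
\end{proof}

\subsection{Blow-up from small initial values}

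The last proof used large parameters to make the terms of lower order negligible. For ReLU networks, large widths have the same effect.

\begin{cor}\label{cor:small}
Consider case (R) of Theorem~\ref{thm:general} on the event constructed there. Let $\sigma(z)=z^+$ and $R(\theta)=\lambda\|\theta\|^2$ with $\lambda\geq0$. Fix the labels, $\varepsilon$, and $M,\beta_1,\beta_2$ as in \eqref{eq:cond}, and let $a>0$. If all hidden widths are sufficiently large, then there exist $\fc>0$ and a non-empty open set $\cU\subseteq(-a,a)^d$ such that Adam satisfies for all $\xi\in\cU$ and all learning rates with $\Gamma\leq\fc$ that
\[
\P_\xi\bigl(\forall\,n\colon\cE(\Theta_n)\geq\fc\,t_n^{2L}\bigr)\geq1-e^{-\fc/\Gamma}.
\]
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
We keep the notation of the last proof and note that $\fe$, $B$ and $\nu$ do not depend on the widths. Let $s_0=a/(P+1)$. Then \eqref{eq:start} defines an open subset $\cU$ of $(-a,a)^d$. We show that \eqref{eq:limit} holds uniformly in $s\geq s_0$, $\theta\in\cT(s)$ and $i\in E$ as $m_*=\min_lm_l\to\infty$.

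By homogeneity, the vectors $s^{-l}z^l(\theta,x_j)$ are the preactivations of the network $w'$ with the additional biases $s^{-l}b^l$, $l\geq2$. After the normalization \eqref{eq:normal} these biases have modulus at most $B(sm_*)^{1-l}$. By the averaging argument that gave \eqref{eq:close}, they change the normalized preactivations by $o(1)$.

At $x_{j_c}$ the normalized preactivations of $w'$ are bounded away from $0$, uniformly in the widths. The activation pattern is thus eventually unchanged, and the normalized output and partial derivatives change by $o(1)$. At the other $x_j$ the second layer eventually remains inactive. There $\delta^1$ and $\delta^2$ vanish, the normalized activations of the layers $l\geq2$ and the normalized output are $o(1)$, and the normalized $\delta^l$ are bounded.

By \eqref{eq:lambda} we have $\lambda_0\to\infty$ and $\min_i\Lambda_i\to\infty$. So the labels are negligible compared with $\lambda_0s^L$. Likewise, $\varepsilon$ and $|\partial_iR(\theta)|\leq2\lambda(P+1)s$ are negligible compared with $\Lambda_is^\kappa$. Hence the first two conditions in \eqref{eq:hyp} hold for large widths, and $s^{-2L}\cE$ is bounded below by a positive constant on $\cT(s)$ for $s\geq s_0$. For such widths and small $\fc$, item (i) of Proposition~\ref{prop:crit} gives the assertion.
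\end{proof}

\section{A priori bounds in the training of DNNs}\label{sec:bounds}

The two results of this section show that the growth condition on $R$ in Theorem~\ref{thm:general} has the optimal exponent, and that plain SGD does not share the instability of Adam. Both hold for every sequence of mini-batches.

\subsection{A priori bounds for Adam with penalties of high order}

\begin{prop}\label{prop:bound}
Assume Setting~\ref{set} with arbitrary data and with $\loss$ and $q$ as in case (R) or (C) of Theorem~\ref{thm:general}. Let $R(\theta)=\lambda\|\theta\|^p$ with $\lambda>0$ and $p>qL$. Then there exists $K_0$, independent of $M,\varepsilon,\beta_1,\beta_2,(\gamma_n)$ and $\Theta_0$, such that
\[
\sup_{n\in\N_0}\|\Theta_n\|_\infty\leq2\max\Bigl\{\|\Theta_0\|_\infty,\ K_0,\ \frac{\Gamma U}{1-r}\Bigr\}.
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
By \eqref{eq:act} and \eqref{eq:bp} we have $g(\theta,j)-\nabla R(\theta)=O(\|\theta\|^{qL-1})$ as $\|\theta\|\to\infty$. Moreover, $\partial_iR(\theta)=\lambda p\|\theta\|^{p-2}\theta_i$. So there exists $K_0>0$ such that $\theta_ig_i(\theta,j)>0$ for all $j$ whenever $|\theta_i|\geq\max\{K_0,\|\theta\|_\infty/2\}$.

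Let $K$ be the maximum in the assertion, and suppose that $n$ is the first time with $\|\Theta_n\|_\infty>2K$. We treat the case $\Theta_{n,i}>2K$; the other sign is symmetric. Let $n_0<n$ be the last time with $\Theta_{n_0,i}\leq K$. Then $G_{k,i}>0$ for $n_0+2\leq k\leq n$. Lemma~\ref{lem:step} gives $-u_{k,i}\leq Ur^{k-n_0-1}$ for $n_0<k\leq n$. Hence $\Theta_{n,i}\leq K+\Gamma U/(1-r)\leq2K$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In (i) we have $\P(\Theta_0\in\cU)>0$. By \eqref{eq:main} there is thus an event of positive probability on which $\|\Theta_n\|\geq\fc t_n$ and $\cE(\Theta_n)\geq\fc t_n^{2L}$ for all $n$. Since $t_n\to\infty$, the three assertions follow. Item (ii) follows from Theorem~\ref{thm:main} if $p<2L$ and from Proposition~\ref{prop:bound} if $p>2L$.
\end{proof}

\subsection{A priori bounds for SGD with quadratic penalties}

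We include the following observation for comparison. Its proof uses the Lyapunov function of \cite{HJPRS}.

\begin{prop}\label{prop:sgd}
Assume Setting~\ref{set} with $\sigma(z)=z^+$ and $R(\theta)=\lambda\|\theta\|^2$, $\lambda>0$. For every $\xi\in\R^d$ there exists $\gamma_*>0$ such that the SGD iterates $\Theta_n=\Theta_{n-1}-\gamma_nG_n$, $\Theta_0=\xi$, are bounded whenever $\Gamma\leq\gamma_*$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
Let $\mathsf V(\theta)=\sum_{l=1}^L(\|W^l\|^2+l\|b^l\|^2)$, with the Frobenius norm for matrices. Put $a_l=\langle\delta^l,W^lh^{l-1}\rangle$ and $a'_l=\langle\delta^l,b^l\rangle$. The identity $\sigma'(z)z=\sigma(z)$ gives $a_{l+1}=a_l+a'_l$, and $\cN=a_L+a'_L$. Hence $\langle\nabla\mathsf V,\nabla\cN\rangle=2\sum_l(a_l+la'_l)=2L\cN$, and
\[
\langle\nabla\mathsf V(\theta),g(\theta,j)\rangle=4L(\cN-y_j)\cN+4\lambda\mathsf V(\theta)\geq4\lambda\mathsf V(\theta)-Ly_j^2 .
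\]
Let $K=\max\{\mathsf V(\xi),(1+L\max_jy_j^2)/(4\lambda)\}$, and let $K'>0$ bound all $\mathsf V(g(\cdot,j))$ on $\{\mathsf V\leq K\}$. Put $\gamma_*=\min\{1/K',1/(4\lambda)\}$. If $\mathsf V(\Theta_{n-1})\leq K$, then
\[
\mathsf V(\Theta_n)\leq(1-4\lambda\gamma_n)\mathsf V(\Theta_{n-1})+\gamma_nL\max_jy_j^2+\gamma_n^2K'\leq K .
\]
The assertion follows by induction.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BH} L.~Balles and P.~Hennig. Dissecting Adam: The sign, magnitude and variance of stochastic gradients. arXiv:1705.07774 (2017).

\bibitem{Bo} V.~S.~Borkar. On the lock-in probability of stochastic approximation. \emph{Combin. Probab. Comput.} 11 (2002), 11--20.

\bibitem{DDJ} S.~Dereich, T.~Do, and A.~Jentzen. Uniform a priori bounds and error analysis for the Adam stochastic gradient descent optimization method. arXiv:2603.18899 (2026).

\bibitem{DDJW} S.~Dereich, T.~Do, A.~Jentzen, and P.~von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675 (2025).

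\bibitem{DGJR} S.~Dereich, R.~Graeber, A.~Jentzen, and A.~Riekert. Asymptotic stability properties and a priori bounds for Adam and other gradient descent optimization methods. arXiv:2509.10476 (2025).

\bibitem{DJ24} S.~Dereich and A.~Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078 (2024).

\bibitem{DJ26} S.~Dereich and A.~Jentzen. Convergence rates for the RMSprop optimizer with full control of the hyperparameters. arXiv:2608.30382 (2026).

\bibitem{DJK} S.~Dereich, A.~Jentzen, and S.~Kassing. ODE approximation for the Adam algorithm: General and overparametrized setting. arXiv:2511.04622 (2025).

\bibitem{DHJ} T.~Do, S.~Hannibal, and A.~Jentzen. Non-convergence to global minimizers in data driven supervised deep learning: Adam and stochastic gradient descent optimization provably fail to converge to global minimizers in the training of deep neural networks with ReLU activation. arXiv:2410.10533 (2024).

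\bibitem{DJR} T.~Do, A.~Jentzen, and A.~Riekert. Non-convergence to the optimal risk for Adam and stochastic gradient descent optimization in the training of deep neural networks. arXiv:2503.01660 (2025).

\bibitem{FA} K.~Fukumizu and S.~Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. \emph{Neural Networks} 13 (2000), 317--327.

\bibitem{GJL} D.~Gallon, A.~Jentzen, and F.~Lindner. Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks. arXiv:2211.15641 (2022).

\bibitem{HM} S.~Heilman and S.~Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519 (2026).

\bibitem{HJK} M.~Hutzenthaler, A.~Jentzen, and P.~E.~Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. \emph{Proc. R. Soc. A} 467 (2011), 1563--1576.

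\bibitem{HJPRS} M.~Hutzenthaler, A.~Jentzen, K.~Pohl, A.~Riekert, and L.~Scarpa. Convergence proof for stochastic gradient descent in the training of deep neural networks with ReLU activation for constant target functions. arXiv:2112.07369 (2021).

\bibitem{IJ} S.~Ibragimov and A.~Jentzen. Unified convergence analysis for gradient descent optimization methods in the training of deep neural networks. arXiv:2607.04233 (2026).

\bibitem{KRSJ} S.~P.~Karimireddy, Q.~Rebjock, S.~U.~Stich, and M.~Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. \emph{ICML} (2019).

\bibitem{KB} D.~P.~Kingma and J.~Ba. Adam: A method for stochastic optimization. arXiv:1412.6980 (2014).

\bibitem{LH} I.~Loshchilov and F.~Hutter. Decoupled weight decay regularization. \emph{ICLR} (2019).

\bibitem{Qu} Y.~Qu, B.~Fang, W.~Zhang, R.~Tang, M.~Niu, H.~Guo, Y.~Yu, and X.~He. Product-based neural networks for user response prediction over multi-field categorical data. arXiv:1807.00311 (2018).

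\bibitem{RKK} S.~J.~Reddi, S.~Kale, and S.~Kumar. On the convergence of Adam and beyond. \emph{ICLR} (2018).

\bibitem{WK} R.~Wang and D.~Klabjan. Divergence results and convergence of a variance reduced version of ADAM. arXiv:2210.05607 (2022).

\bibitem{Z22} Y.~Zhang, C.~Chen, N.~Shi, R.~Sun, and Z.-Q.~Luo. Adam can converge without any modification on update rules. \emph{NeurIPS} 35 (2022), 28386--28399.

\bibitem{Z26} Y.~Zhang, B.~Li, C.~Chen, Z.-Q.~Luo, and R.~Sun. Adam converges without any modification on update rules. arXiv:2603.02092 (2026).

\end{thebibliography}
\end{document}
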